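# WHEN THE SYSTEM CHOOSES THE UNIT: MINIMAX CERTIFICATES FOR SPLIT ATTACKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A clean monitoring record bounds the number of harmful actions when each action lies inside one sampled unit. A monitored system can break this premise by dividing an attack into pieces that look harmless unless they are read together. We determine what zero detections then certify, optimizing over every way of sampling a fraction $\pi$ of a log of $N$ steps. Independent sampling detects an $m$-piece attack with probability at most $\pi^m$, and no fixed choice of unit repairs this. We construct a scale-free design of random windows. With perfect recall, it misses $k$ successive attacks with probability at most $(1-\pi)^{k/\log_2 2N}$, however they are split. The factor $\log_2N$ is sharp, including its base. If zero detections certify $U_0$ unsplit attacks, the best certificate for split attacks lies asymptotically between $(U_0-1)\log_2N$ and $U_0\log_2N$. We find the corresponding constant for every recall and every bound $w$ on the number of attacks in progress at once, and one design attains all of them. For a fixed number of pieces we determine the minimax certificate up to constant factors. With perfect recall and confidence $1-\alpha$, it has order $\log(1/\alpha)\min\{\pi^{-m},\,w^{1-1/m}\pi^{-1}\log N\}$ on long logs.

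## 1 INTRODUCTION

Anonymous (2026) turns a monitoring record into a confidence bound. If units are sampled invisibly at rate $\pi$ and recall is perfect, zero detections certify at most

$$U_0=\log(1/\alpha)/\kappa,\qquad \kappa=-\log(1-\pi),$$

harmful units, whatever the volume of traffic. That paper also observes that harm can be assembled from innocuous steps, and it recommends taking whole trajectories as units in that case.

The system need not respect the chosen unit. Attacks that span several sessions already appear in monitoring benchmarks (Najt et al., 2026; Brown et al., 2026). They place two opposing demands on the sampler. Pieces of the same attack should be sampled together, so that the monitor can recognize it. Different attacks should be sampled independently, so that evidence accumulates. The sampler does not know which steps belong together, because the system decides that.

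**Purpose.** We treat the whole joint law of the sample as the design variable and answer three questions.

Q1. Is there a useful certificate that does not depend on how attacks are split? (Section 3)

Q2. What is the least that splitting can cost? (Section 4)

Q3. When does correlated sampling improve on independent sampling? (Section 5)

**Contributions.** (i) *A certificate without a unit* (Theorem 1). An explicit design gives a finite-sample bound for attacks with any number of pieces and any spacing. (ii) *The sharp cost of splitting* (Theorem 2). The certificate is multiplied by $\log N/\Psi$, where $\Psi$ is an explicit function of recall and concurrency. The lower bound holds for all designs and matches up to replacing $U_0$ by $U_0-1$. (iii) *The minimax rate for $m$ pieces* (Theorem 3). We give matching bounds that are uniform in the length of the log, the number of attacks, the budget, the recall and the concurrency.

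The closest earlier results come from property testing. They give the logarithmic order for unbroken intervals, one at a time, with perfect recall and constant confidence (Section 7).

## 2 SETUP

The log consists of the steps $[N]=\{1,\dots,N\}$. An *attack* is a nonempty set of steps, called its *pieces*. Its *span* is the smallest interval containing it. A *campaign* is a family of pairwise disjoint attacks. It belongs to $\mathcal C(m,w)$ if every attack has at most $m$ pieces and every step lies in at most $w$ spans. We allow $m=\infty$ and call $w$ the *concurrency*. When $w=1$, each attack ends before the next begins.

A *design* with budget $\pi\in(0,1)$ is the law of a random set $S\subseteq[N]$ with $\mathbb E|S|\le\pi N$. The monitor reads $S$. Each attack is *recognizable* with probability $r\in(0,1]$, the recall. The number of detections $D$ counts the recognizable attacks contained in $S$.

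**Assumption 1** (Hidden sample). Given the campaign, $S$ follows the design, and attacks are recognizable independently of one another and of $S$.

The system may know the design and may randomize. The sample can be kept hidden by drawing it after the log is closed. Define

$$\beta(k)=\min_{\text{designs}}\ \max_{\substack{\text{campaigns in }\mathcal C(m,w)\\ \text{with }k\text{ attacks}}}\mathbb P(D=0),\qquad U^*=\max\{k\le N:\beta(k)>\alpha\}.$$

Deleting attacks shows that $\beta$ is nonincreasing. Hence $U^*$ is the smallest count that any design can certify at level $\alpha$ after zero detections.

Lower bounds on $\beta$ also cover a monitor that chooses steps sequentially, provided that until its first detection it observes what it would on a harmless log. The set it reads on the harmless log is then a design.

**Proposition 1** (No fixed unit suffices). *Partition $[N]$ into units in any way and sample them independently at rate $\pi$. If $mk^2\le N$, some campaign of $k$ attacks in $\mathcal C(m,1)$ has $\mathbb P(D=0)\ge\min\{1-\pi,\ (1-r\pi^m)^k\}$.*

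A large unit can hide a whole campaign, and small units can separate every attack. All proofs are in Section A.

## 3 CERTIFICATION WITHOUT A UNIT

A *window* is an interval $W\subseteq[N]$. Give a window of length $\ell$ the weight

$$\mu(W)=\begin{cases}\log\dfrac{(\ell+1)^2}{\ell(\ell+2)}&\text{if $W$ contains neither $1$ nor $N$},\\[2mm] \log(1+1/\ell)&\text{if $W$ contains exactly one of them},\\ \log2&\text{if }W=[N].\end{cases}$$

**Definition 1.** Let $\theta=\kappa/\log 2N$. The *scale-free design* selects each window independently with probability $1-e^{-\theta\mu(W)}$ and reads the union of the selected windows.

Interior weights are about $\ell^{-2}$, so each doubling of the window length receives about the same budget. The design does not depend on $m$, $w$, $r$ or $\alpha$. Recall and concurrency enter its guarantee through

$$\Psi=\Psi(r,w)=\frac{\psi\big(1-(1-r)^w\big)}{w},\qquad \psi(\rho)=\sum_{i\ge1}\rho(1-\rho)^{i-1}\log\Big(1+\frac1i\Big).$$

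In particular, $\Psi(1,w)=(\log2)/w$.

**Lemma 1** (Window weights). *Given $k$ intervals in $[N]$, let $n(W)$ be the number contained in $W$.*

*(a) The windows containing an interval $I$ have total weight $\log(2N/|I|)$.*

*(b) If the intervals are disjoint, the windows with $n(W)\ge1$ have total weight at least $k\log2$.*

*(c) If each step lies in at most $w$ of the intervals, then $\sum_W\mu(W)\{1-(1-r)^{n(W)}\}\ge k\Psi-1$.*

Part (b) is where the two demands are reconciled. Packing attacks together makes them share their long windows. Each still contributes $\log 2$ on average, whatever the lengths and positions.

**Theorem 1** (The split-attack certificate). *The scale-free design reads each step with probability exactly $\pi$. For every campaign of $k$ attacks in $\mathcal C(\infty,w)$:*

*(a) If $r=1$, then $\mathbb P(D=0)\le(1-\pi)^{k/(w\log_22N)}$. Zero detections therefore certify at most $w\,U_0\log_2 2N$ attacks.*

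*(b) Let $1\le P\le N$. Cut the log into $P$ segments of length at most $\lceil N/P\rceil$ and run the design independently on each. For every $r$,*

$$\mathbb P(D=0)\le\exp\Big\{-\frac{\pi\,(k\Psi-2P)}{\log(2\lceil N/P\rceil)}\Big\}.$$

Segments limit the window length. They also stabilize the cost, since the variance of $|S|/N$ is at most $\pi\lceil N/P\rceil/N$.

## 4 THE COST OF SPLITTING IS SHARP

A competing design could space its windows regularly, coordinate different lengths, or use sets that look nothing like windows. The next theorem bounds what all such changes can gain.

**Theorem 2** (Sharp minimax certificate). *Fix $\pi,\alpha\in(0,1)$, $r$ and $w$. Let $N\to\infty$ with $m=\infty$, or more generally with $m/\log\log N\to\infty$. If $k/\log N\to s\in(0,\infty)$, then*

$$(1-\pi)^{s\Psi+1}\le\liminf\beta(k)\le\limsup\beta(k)\le(1-\pi)^{s\Psi}.$$

*Consequently*

$$\big(U_0-1-o(1)\big)\frac{\log N}{\Psi}\ \le\ U^*\ \le\ \big(U_0+o(1)\big)\frac{\log N}{\Psi}.$$

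*The scale-free design achieves the upper bounds for all $r$, $w$ and $\alpha$ simultaneously.*

At $\pi=\alpha=0.05$ we have $U_0=58.4$, so the two limits differ by less than 2%. Their ratio tends to one as $\pi\to0$ or $\alpha\to0$.

The theorem has two consequences for safety cases. First, the volume of traffic must enter a count certificate once attacks can be split freely. Second, low recall is less costly than one might expect, because a window that contains one attack often contains its neighbors. Since $\psi(1/2)\approx0.508$, halving recall from $1$ at $w=1$ raises the limiting bounds by a factor of about $1.36$.

In the lower bound, the system finds a range of lengths on which the design spends no more than its average. It runs bursts of back-to-back attacks at a random length in that range. The bursts are confined to one region, so the risk from much longer windows is paid only once. Their positions in the region are random, which prevents the design from exploiting negative correlation.

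## 5 FEW PIECES: WHEN CORRELATION HELPS

For fixed $m$, independent sampling has coverage $r\pi^m$ regardless of $N$, so it eventually beats the scale-free design. An intermediate design is also available: select windows, then read a random fraction of each. These options are optimal up to constants. Put

$$\gamma(x)=\begin{cases}\log(e/x)&0<x\le1,\\ x^{-(1-1/m)}&x\ge1.\end{cases}$$

**Theorem 3** (Minimax effective coverage). *For each integer $m\ge2$ there is a constant $C$, depending only on $m$, with the following property. For all $N$, $w$, $r$, $\pi\le1/2$ and $1\le k\le N/(10m)$,*

$$\tfrac12e^{-Ckc^*}\le\beta(k)\le2e^{-kc^*/C},\qquad c^*=r\max\Big\{\pi^m,\ \pi\min\Big(1,\frac{\gamma(wr)}{\log(N/k)}\Big)\Big\}.$$

**Corollary 1** (Certificate for $m$ pieces). *Let $m\ge2$, $\alpha\le e^{-1}$, $\pi\le1/2$ and $\sqrt N\ge\log(1/\alpha)/(r\pi^m)$. Up to factors depending only on $m$,*

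$$U^*\asymp\frac{\log(1/\alpha)}{r}\,\min\Big\{\frac1{\pi^m},\ \frac{\log N}{\pi\,\gamma(wr)}\Big\}.$$

Take $r=1$. Independent sampling is optimal up to constants exactly when $w^{1-1/m}\log N\gtrsim\pi^{-(m-1)}$. Below this threshold, two pieces already force the full factor $\log N$. Concurrency costs a factor $w^{1-1/m}$, attained by reading a fraction $w^{-1/m}$ of each selected window. Some bound on concurrency is therefore necessary for correlation to improve the order of the certificate.

## 6 A NUMERICAL ILLUSTRATION

Table 1 uses three of the sampling rates discussed by Anonymous (2026). The log length is an assumption, and the entries describe no actual deployment.

*Table 1: 95% certificates after zero detections, with $N=10^8$ and $r=w=1$. A dash means that even a campaign of $m$-piece attacks filling the log escapes with probability above $0.05$.*

| $\pi$ | Unsplit | Independent, $m=2$ | Independent, $m=3$ | Independent, $m=5$ | Scale-free, any $m$ |
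|---|---|---|---|---|---|
| 0.25 | 10 | 46 | 190 | 3,066 | 287 |
| 0.05 | 58 | 1,196 | $2.4\times10^4$ | $9.6\times10^6$ | 1,610 |
| 0.002 | 1,496 | $7.5\times10^5$ | – | – | $4.1\times10^4$ |

The last column is the finite-sample guarantee of Theorem 1(a). Theorem 2 is asymptotic and does not assert that these particular values are optimal.

## 7 RELATED WORK

The design-based certificate and the question of the unit come from Anonymous (2026). Najt et al. (2026), Brown et al. (2026) and Isak & Dressman (2026) study attacks across sessions empirically. La Malfa et al. (2026) prove that no fixed window of recent prompts suffices for a safe and helpful defense against fragmented attacks, and they bound the state and query complexity of exact defenses. Our question is which steps to read under a sampling budget.

Sampling intervals at many lengths is an established idea in the testing of regular languages (Alon et al., 2001). Bathie & Starikovskaya (2021) and Bathie et al. (2025) show that hard regular languages have nonadaptive query complexity $\Theta(\varepsilon^{-1}\log\varepsilon^{-1})$. Their testers find one of many disjoint intervals by spending equally on each dyadic length. With $\varepsilon=k/N$, this corresponds to the logarithmic order in our problem for unbroken intervals, $r=w=1$ and constant $\alpha$, and we do not claim that order as new. We add the leading constant, lower bounds for as few as two pieces, and the joint dependence on concurrency, recall and confidence. Al Thokair et al. (2023) sample windows of a single length to detect data races.

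Our design is a discrete version of the random cutouts of Mandelbrot (1972) with length intensity $\ell^{-2}$. The proofs use the self-bounding inequality of Boucheron et al. (2000), the stopping intervals of Calderón & Zygmund (1952), and standard sprinkling and interval-covering arguments.

## 8 DISCUSSION

A safety case need not guess the unit in which harm occurs. It can sample all lengths at once and pay a logarithmic factor. The assumption that remains to be justified is the number of attacks the system can keep in progress, so the certificate should be reported as a function of $w$.

**Limitations.** Recall must hold on long windows, and recognition must be independent across attacks. Neither is tested here. The budget holds in expectation. The lower bounds do not cover monitors that link pieces through weak signals in their content, or systems that cannot spread an attack far apart. We have not closed the gap between $U_0-1$ and $U_0$, and the leading constant for fixed $m$ remains open.

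## A PROOFS

The *density* of an interval is the fraction of its steps that lie in $S$. A uniformly random $m$-subset of an interval of density $f$ lies in $S$ with probability at most $f^m$.

### A.1 The finite-sample certificate

**Proof of Proposition 1.** If some unit has at least $k$ steps, put $k$ one-piece attacks in it. Otherwise there are at least $N/k\ge mk$ units. Take one step from each of $mk$ units, sort these steps, and group them consecutively in sets of $m$. □

**Proof of Lemma 1.** (a) Let $F(s,t)=\log\{2N/(t-s+1)\}$ for $1\le s\le t\le N$, and let $F=0$ when $s=0$ or $t=N+1$. In each case of the definition,

$$\mu([s,t])=F(s,t)-F(s-1,t)-F(s,t+1)+F(s-1,t+1).$$

The sum over the windows containing $[s,t]$ telescopes to $F(s,t)$.

(b) Order the intervals from left to right, with lengths $a_1,\dots,a_k$. For an integer $d\ge1$, put $M_d=\sum_W\mu(W)\min\{n(W),d\}$.

Suppose $d<k$. A window contains a consecutive subfamily of the intervals, so it contains exactly $(n(W)-d)_+$ groups of $d+1$ consecutive intervals. By (a), and then the inequality of arithmetic and geometric means,

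$$M_d\ge\sum_{i=1}^k\log\frac{2N}{a_i}-\sum_{i=1}^{k-d}\log\frac{2N}{a_i+\dots+a_{i+d}}\ge(k-d)\log(d+1)+\sum_{i=1}^kb_i\log\frac{2N}{a_i}.$$

Here $1-b_i$ is the number of groups containing interval $i$, divided by $d+1$. Thus $0\le b_i\le1$, $\sum b_i=d$ and $\sum b_ia_i\le N$. By Jensen's inequality the last sum is at least $d\log2d\ge d\log(d+1)$. Hence $M_d\ge k\log(d+1)$.

Suppose $d\ge k\ge1$. Then $M_d=\sum_i\log(2N/a_i)\ge k\log2k$.

Taking $d=1$ in these two cases proves (b). Since $k\log\{(d+1)/(2k)\}\le d$, they also give

$$M_d\ge k\log(d+1)-d\qquad(d\ge1,\ k\ge0).\tag{1}$$

(c) Greedy coloring by left endpoints divides the intervals into $w$ families of disjoint intervals. Let $n_c(W)$ be the count for family $c$, and let $\rho=1-(1-r)^w$. Concavity of $t\mapsto1-(1-r)^t$ gives

$$1-(1-r)^{n(W)}\ge\frac1w\sum_{c=1}^w\{1-(1-\rho)^{n_c(W)}\}.$$

Put $p_d=\rho^2(1-\rho)^{d-1}$. From $\sum_{d\ge i}p_d=\rho(1-\rho)^{i-1}$ we obtain

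$$\sum_dp_d\min(n,d)=1-(1-\rho)^n,\qquad\sum_dp_d\log(d+1)=\psi(\rho),\qquad\sum_dp_d\,d=1.$$

Apply (1) to each family, sum against $p_d$, and average over the families. □

A *coverage function* on subsets of a finite set has the form $f(R)=\sum_i\nu_i\mathbf 1\{R\cap B_i\ne\emptyset\}$, with fixed sets $B_i$ and weights $\nu_i\ge0$. It satisfies

$$0\le f(R)-f(R\setminus j)\le f(\{j\}),\qquad\sum_j\{f(R)-f(R\setminus j)\}\le f(R).\tag{2}$$

**Lemma 2** (Coverage inequality). *Let $f$ be a coverage function with $f(\{j\})\le\eta$ for all $j$. If $R$ includes elements independently, then $\mathbb Ee^{-f(R)}\le\exp\{-\eta^{-1}(1-e^{-\eta})\,\mathbb Ef(R)\}$.*

*Proof.* Boucheron et al. (2000) prove the following. Let $Z\ge0$ be a function of independent variables. Suppose there are functions $Z_j$, not depending on the $j$th variable, with $0\le Z-Z_j\le1$ and $\sum_j(Z-Z_j)\le Z$. Then $\log\mathbb Ee^{\xi Z}\le(e^\xi-1)\mathbb EZ$ for every real $\xi$. By (2) this applies to $Z=f(R)/\eta$. Take $\xi=-\eta$. □

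**Proof of Theorem 1.** By Lemma 1(a), a step is unread with probability $e^{-\theta\log2N}=1-\pi$.

For a set $R$ of attacks, let $f(R)$ be $\theta$ times the weight of the windows that contain the span of some member of $R$. This is a coverage function with $f(\{j\})\le\kappa$. If $R$ is the set of recognizable attacks, selecting any of these windows yields a detection. Therefore

$$\mathbb P(D=0)\le\mathbb Ee^{-f(R)}.\tag{3}$$

(a) Some $\lceil k/w\rceil$ spans are disjoint, by the coloring above. Apply Lemma 1(b).

(b) Lemma 1(c) gives $\mathbb Ef(R)\ge\theta(k\Psi-1)_+$. Lemma 2 with $\eta=\kappa$ then bounds (3) by $\exp\{-\pi(k\Psi-1)_+/\log2N\}$. Apply this in each segment to the spans contained in it, and multiply. At most $wP$ spans cross a cut, and $w\Psi\le\log2<1$, which gives the claim. □

This proof uses only the overlap bound on the spans and independent recognition. It does not need the attacks to be disjoint.

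### A.2 The sharp constant

**Proof of Theorem 2, upper bound.** We improve the factor $\pi$ in Theorem 1(b) to $\kappa$ by exposing the recognizable attacks in two rounds.

Fix $\delta\in(0,r)$. Let $R_1$ and $R_2$ be independent sets that include each attack independently with probabilities $\delta$ and $r-\delta$. Their union includes each attack with probability at most $r$, so (3) is at most $\mathbb Ee^{-f(R_1\cup R_2)}$.

Put $\Delta_j=f(R_1\cup j)-f(R_1)$. Conditioning on $R_1\setminus j$ in the $j$th term, and then using (2), gives

$$\mathbb E\Big[e^{-f(R_1)}\sum_j\Delta_j\Big]=\frac{1-\delta}{\delta}\,\mathbb E\sum_{j\in R_1}e^{-f(R_1\setminus j)}\{f(R_1)-f(R_1\setminus j)\}\le\frac{e^\kappa}{\delta}\,\mathbb E\big[f(R_1)e^{-f(R_1)}\big]\le\frac{e^\kappa}\delta.$$

Let $H=\{j:\Delta_j>\delta\}$. The event $|H|>\delta k$ therefore contributes at most $e^\kappa/(\delta^3k)=o(1)$ to $\mathbb Ee^{-f(R_1\cup R_2)}$.

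Now condition on an $R_1$ with $|H|\le\delta k$. On sets $T$ of attacks outside $H$, the map $T\mapsto f(R_1\cup T)-f(R_1)$ is a coverage function with singleton values at most $\delta$. We have $(1-e^{-\delta})/\delta\ge1-\delta$. Lemma 2, monotonicity of $f$ and Lemma 1(c) give

$$\mathbb E\big[e^{-f(R_1\cup R_2)}\mid R_1\big]\le e^{-(1-\delta)\mathbb E[f(R_2\setminus H)\mid R_1]}\le\exp\big\{-(1-\delta)\,\theta\,[(1-\delta)k\Psi(r-\delta,w)-1]\big\}.$$

Both estimates are uniform over campaigns. Let $N\to\infty$, so that $\theta\to0$ and $\theta k\to\kappa s$. Then let $\delta\to0$, using continuity of $\Psi$ in $r$. □

**Proof of Theorem 2, lower bound.** Write $\lambda=\log N$ and $\rho=1-(1-r)^w$. Decreasing $m$ if necessary, assume $m\le\lambda$. Fix $\varepsilon\in(0,1)$ with $\pi':=\pi(1+\varepsilon)/(1-\varepsilon)<1$, and put $\kappa'=-\log(1-\pi')$. Fix a design. All $o(1)$ terms below are uniform over designs.

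*Step 1: filling small holes.* Call a window *dense* if its density is at least $1-\varepsilon$. Let $S^+$ be the union of the dense windows. A minimal subfamily with the same union covers each step at most twice. Each member $I$ satisfies $|I\setminus S|\le\varepsilon|I\cap S|/(1-\varepsilon)$. Hence $|S^+\setminus S|\le2\varepsilon|S|/(1-\varepsilon)$, and $\mathbb E|S^+|\le\pi'N$. A *run* is a maximal interval of $S^+$.

*Step 2: a weak range of lengths.* Let $1-u(\ell)$ be the expected fraction of steps in runs longer than $\ell$. The function $u$ is nondecreasing, with values in $[1-\pi',1]$.

Put $\Delta=\lambda^{1/3}$. Along the lengths $e^{i\Delta}$, $1\le i\le\lfloor\lambda/\Delta\rfloor$, the increments of $\log u$ sum to at most $\kappa'$. Since $1-1/z\le\log z$, two consecutive lengths $\ell_0$ and $\ell_1=e^\Delta\ell_0\le N$ satisfy

$$\sigma:=u(\ell_1)-u(\ell_0)\le(1+o(1))\,u_1\kappa'\Delta/\lambda,\qquad u_1:=u(\ell_1).\tag{4}$$

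Call a run *medium* if its length is in $(\ell_0,\ell_1]$, and *long* if its length exceeds $\ell_1$. The medium runs have expected total length $\sigma N$.

*Step 3: the campaign.* Set $n=\lceil\lambda^{2/3}\rceil$, $J=\lceil k/(nw)\rceil$ and $T=\lfloor\ell_1/\lambda\rfloor$. Then $Jn\sim s\lambda/w$. Independently of $S$, make the following choices.

- Draw $t\in[\ell_0,\ell_1/\lambda^4]$ with probability density $1/(t\Delta')$, where $\Delta'=\Delta-4\log\lambda$. Put $a=\lfloor t\rfloor+1$.
- Draw $x$ uniformly from $\{0,\dots,N-1\}$.
- Given $x$, draw $y_1,\dots,y_J$ independently and uniformly from $\{x,\dots,x+T-1\}$.

The *burst* at $y$ consists of the $n$ *cells* $(y+(i-1)a,\,y+ia]$, $1\le i\le n$. In each cell of each burst, place $w$ disjoint uniformly random $m$-sets. This is possible for large $N$, since $a>e^\Delta\ge mw$.

We have $na=o(T/\lambda^2)$, so all cells lie in $(x,x+2T]$. This region leaves $[N]$ with probability at most $2/\lambda$. Some two bursts overlap with probability at most $2J^2na/T=o(1)$. Outside these events, which do not depend on $S$, we obtain a campaign in $\mathcal C(m,w)$ with at least $k$ attacks. It suffices to bound $\mathbb P(D=0)$ for this random construction.

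*Step 4: reduction to medium runs.* Let $G$ be the event that $(x,x+2T]$ meets no long run. A long run of length $\ell$ is met for at most $\ell+2T\le\ell(1+2/\lambda)$ values of $x$. Hence $\mathbb P(G)\ge u_1-2/\lambda$.

The probability that $S$ contains an attack from a cell that is not dense is at most $Jnw(1-\varepsilon)^m$. This is $o(1)$, because $m/\log\lambda\to\infty$. On $G$, every dense cell lies in a medium run, since $a>\ell_0$.

Say that a burst is *hit* if one of its cells lies in a medium run and holds a recognizable attack. Given $(S,t,x)$, the bursts are hit independently, with a common probability $h$. The event $G$ is determined by $(S,x)$, so Jensen's inequality gives

$$\mathbb P(D=0)\ge\mathbb E[\mathbf 1_G(1-h)^J]-o(1)\ge\mathbb P(G)\Big(1-\frac{\mathbb Eh}{\mathbb P(G)}\Big)_+^J-o(1).\tag{5}$$

*Step 5: the hit probability.* Fix $S$, $t$ and a medium run of length $\ell$. Let $\nu(y)$ be the number of cells of the burst at $y$ that lie in this run. The run causes a hit with probability

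$$1-(1-\rho)^{\nu(y)}=\sum_{i\ge1}\rho(1-\rho)^{i-1}\mathbf 1\{\nu(y)\ge i\}.$$

Suppose $\nu(y)\ge i$, and consider the first cell inside the run. It is the first cell of the burst for at most $\ell$ values of $y$. Otherwise its offset $v$ from the left end of the run satisfies $0\le v<a$ and $v+ia\le\ell$. This offset and the index of the cell determine $y$. Therefore

$$\#\{y:\nu(y)\ge i\}\le\ell+n\min\{a,(\ell+1-ia)_+\}.$$

Since $t<a\le(1+1/\ell_0)t$, the expectation of the minimum over $t$ is at most

$$\frac{1+1/\ell_0}{\Delta'}\int_0^\infty\min\Big\{1,\Big(\frac{\ell+1}t-i\Big)_+\Big\}\,dt=\frac{1+1/\ell_0}{\Delta'}\,(\ell+1)\log\Big(1+\frac1i\Big).$$

The position $y_1$ is independent of $(S,t)$ and takes each value with probability at most $1/N$. Sum over $i$ and over the medium runs. Using $n/\Delta\to\infty$ and (4),

$$\mathbb Eh\le\sigma\Big\{1+(1+1/\ell_0)^2\,\frac{n\psi(\rho)}{\Delta'}\Big\}\le(1+o(1))\,\frac{u_1\kappa'n\psi(\rho)}{\lambda}.$$

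Thus $\mathbb Eh\to0$ and $J\,\mathbb Eh/\mathbb P(G)\le\kappa's\Psi+o(1)$. By (5),

$$\mathbb P(D=0)\ge(1-\pi')e^{-\kappa's\Psi}-o(1).$$

Let $\varepsilon\to0$. The bounds on $U^*$ follow from monotonicity of $\beta$ and the identity $(1-\pi)^{U_0}=\alpha$. □

### A.3 A fixed number of pieces

Write $\Lambda=\log(N/k)$, so that $\Lambda>2$.

**Proof of Theorem 3, upper bound.** Independent sampling gives $\beta(k)\le e^{-kr\pi^m}$. It remains to attain the second term of $c^*$. Put $x=wr$.

*Case $x\le1$.* We show, for every $\pi\in(0,1)$ and an absolute constant $c>0$, that some design has

$$\mathbb P(D=0)\le2\exp\{-c\,kr\pi\min(1,\gamma(x)/\Lambda)\}.\tag{6}$$

From $\log(1+1/i)\ge(\log2)/i$ we get, with the limiting value at $\rho=1$,

$$\psi(\rho)\ge(\log2)\,\frac{\rho\log(1/\rho)}{1-\rho}\ge\frac{\log2}2\,\rho\log\frac e\rho.$$

The last expression increases on $(0,1]$, and $1-(1-r)^{2w}\ge x/2$. Hence $k\Psi(r,2w)\ge y:=kr\gamma(x)/12$.

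If $y<4$, then (6) is trivial for small $c$. Suppose $y\ge4$. Since $x\gamma(x)\le1$, we have $y\le k/w$, and in particular $w\le N$.

Merge consecutive steps into $N'=\lceil N/w\rceil\le2N/w$ blocks of at most $w$ steps. A span that meets a block either covers it or has an endpoint in it. Different attacks have different endpoints, so at most $2w$ spans meet any block.

Apply Theorem 1(b) to the blocks, with concurrency $2w$ and $P=\lfloor y/4\rfloor\in[y/8,N']$. We have $2\lceil N'/P\rceil\le768N/(kx)$. The magnitude of the exponent is therefore at least

$$\frac{\pi y/2}{\log768+\Lambda+\log(1/x)}\ge\frac{\pi kr\,\gamma(x)}{120\,(\Lambda+\gamma(x))}.$$

This proves (6).

*Case $x>1$.* Put $p=x^{-1/m}$, so that $\gamma(x)=p^{m-1}$. If $p\le\pi$, then $c^*=r\pi^m$ and independent sampling suffices.

Otherwise take the design of (6) for recall $1/w$ and budget $\pi/p$. Intersect its sample with an independent set that retains each step independently with probability $p$. The budget is now $\pi$. Attacks are disjoint, so they are independently both recognizable and wholly retained, each with probability at least $rp^m=1/w$. The exponent in (6) becomes $c\,k\,rp^m(\pi/p)/\Lambda=c\,kr\pi\gamma(x)/\Lambda$. □

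The lower bound must handle samples of every local density, since a sparse sample can contain an attack with few pieces.

**Lemma 3** (Bursts against an arbitrary sample). *Let $n\ge1$ be a power of two. Let $v\le w$, $L$ and $J$ be positive integers with $(J+1)mvn2^L\le N$. Then*

$$\beta(Jnv)\ge(1-2h)_+^J,\qquad h=\pi\Big\{2(nvr)^{1/m}+\frac{5\,nvr\,\gamma(vr)}L\Big\}.$$

*Proof.* Put $x=vr$ and $T=mvn2^{L-1}$. Take $M=\lfloor N/T\rfloor$ disjoint intervals of length $T$, called *slots*. The *dyadic* intervals of a slot are obtained by repeated halving, down to length $mv$.

A burst in a slot is drawn as follows. Choose $j$ uniformly from $\{0,\dots,L-1\}$ and put $a=mv2^j$. Choose a uniformly random dyadic interval $Q$ of length $na$. In each of its $n$ dyadic cells of length $a$, place $v$ disjoint uniformly random $m$-sets.

Fix $S$ and a slot of density $\sigma$. We claim that its burst is detected with probability at most $\sigma h/\pi$. Given $j$ and $Q$, a cell $I$ of density $f_I$ yields a detection with probability at most $xf_I^m$.

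Put $\tau=(nx)^{-1/m}$. Let $\mathcal B$ be the family of maximal dyadic intervals with density above $\tau$. They are disjoint, with total length at most $\sigma T/\tau$. A detection requires one of three events.

1. *$Q$ lies in a member of $\mathcal B$.* This has probability at most $\sigma/\tau=\sigma(nx)^{1/m}$.

2. *A cell of density at most $\tau$ yields a detection.* This has probability at most $x\tau^{m-1}\,\mathbb E\sum_{I\subseteq Q}f_I=nx\tau^{m-1}\sigma=\sigma(nx)^{1/m}$.

3. *A cell inside some $B\in\mathcal B$ with $B\subsetneq Q$ yields a detection.*

For the third event, fix $B$ and let $b=|S\cap B|$. For each $j$ with $a\le|B|<na$, we have $Q\supset B$ with probability $na/T$. The cells in $B$ satisfy $\sum f_I=b/a$, so $\sum f_I^m\le\min\{b/a,(b/a)^m\}$. The conditional detection probability is thus at most $\min\{1,\,xb/a,\,x(b/a)^m\}$. With $z_j=mv2^j/b$, the contribution of $B$ is at most

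$$\frac{nb}{LT}\sum_j\min\{z_j,\ x,\ xz_j^{1-m}\}.$$

The $z_j$ form a geometric progression with ratio 2. If $x\ge1$, splitting the sum at $x^{1/m}$ bounds it by $4x^{1/m}$. If $x\le1$, splitting it at $x$ and $1$ bounds it by $2x+x(1+\log_2(1/x))+2x$. Both bounds are at most $5x\gamma(x)$. The values of $b$ sum to at most $\sigma T$, so the third event has probability at most $5\sigma nx\gamma(x)/L$. This proves the claim.

Now draw $J$ slots uniformly without replacement and place independent bursts in them. The result lies in $\mathcal C(m,w)$. We have $M-J\ge N/(2T)$, and the slot densities sum to at most $|S|/T$. Given $S$ and the earlier bursts, each burst is therefore detected with probability at most $2h|S|/(\pi N)$. Hence

$$\mathbb P(D=0\mid S)\ge\big(1-2h|S|/(\pi N)\big)_+^J.$$

The right side is convex and nonincreasing in $|S|$. Jensen's inequality completes the proof. □

**Proof of Theorem 3, lower bound.** Let $g=c^*/(\pi r)\in[\pi^{m-1},1]$. We will choose $\eta\in(0,1/2)$ depending only on $m$.

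Suppose $g\ge\eta$. Use $k$ one-piece attacks at distinct uniformly random steps. The last argument of Lemma 3 gives

$$\beta(k)\ge\{1-\pi rN/(N-k)\}^k\ge e^{-2\pi rk}\ge e^{-2kc^*/\eta}.$$

Suppose $g<\eta$. Put

$$Y=g^{-m/(m-1)}>1/\eta,\qquad z=\min\{k,\eta Y/r\}\ge1,\qquad v=\min\{w,\lceil z\rceil\}.$$

Let $n\ge1$ be the least power of two with $nv\ge z$. Then $z\le nv\le2z$. Take $J=\lceil k/(nv)\rceil$ and $L=\lfloor\log_2\{N/(5mk)\}\rfloor\ge1$. Since $(J+1)nv\le5k$, Lemma 3 applies and gives $\beta(k)\ge(1-2h)_+^J$. Also $L\ge\Lambda/C_1$ for some $C_1\ge1$ depending only on $m$.

Let $y=nvr$, so that $y\le2\eta Y\le Y$. We bound the second term of $h$ in two cases.

- If $v=w$, then $g<1$ implies $\gamma(wr)/\Lambda\le g=Y^{1/m-1}\le y^{1/m-1}$. Thus $y\gamma(vr)/L\le C_1y^{1/m}$.
- If $v<w$, then $n=1$. Thus $y\gamma(vr)/L\le y\gamma(y)\le2y^{1/m}$, using $\log(e/y)\le2y^{-1/2}$ when $y\le1$.

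In both cases $h\le C_2\pi y^{1/m}$, where $C_2=12C_1$ does not depend on $\eta$. Since $\pi\le Y^{-1/m}$, we get $h\le C_2(2\eta)^{1/m}$. Choose $\eta$ to make this at most $1/4$.

If $J=1$, then $\beta(k)\ge1/2$. If $J\ge2$, then $k>nv\ge z$, so $y\ge\eta Y$ and $J\le2kr/y$. In that case

$$-\log\beta(k)\le4hJ\le8C_2\,\pi kr\,y^{1/m-1}\le8C_2\,\eta^{-1}kc^*.\qquad\square$$

**Proof of Corollary 1.** Let $c_N$ be $c^*$ with $\log N$ in place of $\Lambda$, and put $K=\log(1/\alpha)/c_N$. Then $1\le K\le\sqrt N$. The hypotheses give $N\ge16/r^2$, so $\gamma(wr)\le\log N$ and $K$ is the expression in the corollary. We always have $c^*\ge c_N$, and $c^*\le2c_N$ when $k\le\sqrt N$.

For the upper bound take $k=\lceil2CK\rceil$. If $k\le N/(10m)$, then $\beta(k)\le2\alpha^2\le\alpha$. Otherwise $U^*\le N<10mk$.

For the lower bound take $k=\lfloor cK\rfloor$, with $c>0$ sufficiently small in terms of $m$. If $k\ge1$, Theorem 3 gives $\beta(k)\ge\frac12\alpha^{2Cc}>\alpha$. If $k=0$, then $\beta(1)\ge1-\pi>\alpha$ gives $U^*\ge1>cK$. □
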